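# Interactions can be easier than main effects: sharp smoothness thresholds on the treatment lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorial causal forests give each main effect and interaction a surface with its own smoothness, and each treatment its own propensity score. We ask how much of this smoothness a given effect needs when the treatments are independent given the covariates. Let component $A$ be $\alpha_A$-smooth and let the propensity of treatment $t$ be $s_t$-smooth, in dimension $d$. For the effect of a set $S$ of treatments the answer is one number,
$$b_S=\min\Big\{\min_{A\subsetneq S}\Big(\alpha_A+\sum_{t\in S\setminus A}s_t\Big),\ \alpha_S+\min_t s_t\Big\}.$$
The average effect is $\sqrt n$-estimable if and only if $b_S\ge d/2$. The effect at a point is estimable at its own nonparametric rate if and only if $b_S\ge d\alpha_S/(2\alpha_S+d)$. Both statements hold for every smoothness profile, with no smoothness of the covariate density. Because the smoothness of the propensities adds, an interaction can be $\sqrt n$-estimable when none of its main effects is. When a single component breaks the pointwise threshold, we also determine the minimax exponent in a range that contains the known one-treatment result.

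**Keywords:** treatment interaction; factorial observational studies; heterogeneous treatment effects; minimax rates; higher-order robustness.

## 1 Introduction

Consider a health system in which two clinics decide separately on two therapies, each working from the same patient record. Or consider firms that apply to two subsidy schemes run by different agencies. An analyst would expect the interaction to be the hardest effect to estimate, since it contrasts four cells where a main effect contrasts two. That expectation concerns variance. With continuous confounders and a rough prognostic surface, the rate is set by bias, and the ordering can reverse.

The factorial causal forest of Sarti (2026) makes the question precise. It assigns a smoothness $\alpha_A$ to each component of the Möbius expansion of the response, and it supplies the prognostic forest with one propensity per treatment. Its contraction theorem gives every component the rate of the roughest one. Its corollaries work with each component's own rate, and its average effects require the usual product of two nuisance errors to be $o(n^{-1/2})$. Which components and propensities actually have to be smooth for a given effect to be learned at its own rate?

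We answer this when the per-treatment propensities describe the whole assignment, that is, under conditional independence. We provide:

1. necessary and sufficient conditions for the oracle rate and for $\sqrt n$-estimation, at every order and every smoothness profile (Theorem 1);
2. an estimator that attains them by iterating one score up the lattice (Algorithm 1);
3. minimax exponents below the threshold when one component is the bottleneck (Theorem 2);
4. a proof that knowing the marginal propensities cannot replace independence (Proposition 1).

Table 1 compares these with the closest results.

**Table 1.** Relation to the closest work.

| Work | What it provides | What we add |
|---|---|---|
| Sarti (2026) | sufficient conditions for the factorial model | exact conditions for each component under separate assignment |
| Robins et al. (2008, 2009) | the $\sqrt n$ threshold for one treatment | the threshold for every effect on the lattice |
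| Kennedy et al. (2024); Hou and Li (2026) | pointwise threshold and exponents for one treatment | thresholds and exponents for interactions |
| Lipkovitz (2026) | a product-of-errors sufficient condition, with constant lower-order effects | heterogeneous lower-order effects, weaker smoothness, lower bounds |

## 2 Related work

For one treatment, Robins et al. (2008, 2009) showed that the $\sqrt n$ threshold is reached when the smoothness of the regression and the propensity sum to $d/2$. Liu et al. (2017) attain the $\sqrt n$ rate above this threshold without smoothness of the covariate density. Minimax rates for heterogeneous effects were obtained by Gao and Han (2020), Kennedy et al. (2024) and Liu and Neykov (2026). Hou and Li (2026) found the pointwise exponent under the rough design assumed here. Their exponent is the case $T=1$ of Theorem 2.

That interactions enjoy extra robustness goes back to Vansteelandt et al. (2008), who also consider conditionally independent exposures. Lipkovitz (2026) studies an effect on units that meet $k$ conditions. She assumes constant lower-order effects and a weight invariance that conditional independence implies. Her score has a bias that is a product of $k+1$ nuisance errors, an instance of the higher-order orthogonality of Mackey et al. (2018). The multiplication of errors is therefore known. What we add is the condition on the whole lattice and its necessity. Nakamura and Emoto (2026) treat heterogeneous factorial effects under known randomisation.

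Our estimator combines the doubly robust pseudo-outcome of Kennedy (2023) with undersmoothed nuisances fitted on separate samples (Newey and Robins, 2018; McClean et al., 2024). Close pairs corrected by interpolation appear in Aronow and Lopatto (2026) and Hou and Li (2026).

The lower bound borrows two ideas from Aronow and Lopatto. A random rough density is used to realise a design-dependent interpolation formula, and the prior is reweighted to cancel the density's normalising constant. We apply these to a diagonal tensor of any order, and turn the resulting signed correction into priors along a compound-Poisson path.

## 3 The factorial model with separately assigned treatments

We observe $n$ i.i.d. copies of $(y,Z,x)\in\mathbb R^q\times\{0,1\}^T\times[0,1]^d$, with $q,T,d$ fixed. Writing $Z^A=\prod_{t\in A}Z_t$,
$$y=\sum_{A\subseteq[T]}Z^A\beta_A(x)+\varepsilon. \tag{1}$$
Here $\beta_\varnothing$ is the prognostic surface. Under consistency and unconfoundedness the other $\beta_A$ are the conditional main effects and interactions.

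The class $C^\alpha$ consists of functions with $\lceil\alpha\rceil-1$ bounded derivatives, the highest being Hölder of order $\alpha-\lceil\alpha\rceil+1$. By convention, $\alpha=\infty$ means that the function is constant.

**Assumption 1 (Noise and design).** The error $\varepsilon\sim\mathrm N_q(0,\Sigma)$ is independent of $(Z,x)$, for a fixed positive definite $\Sigma$. The density of $x$ is unknown and takes values in $[1/2,2]$.

**Assumption 2 (Separate assignment).** The treatments are independent given $x$. Their propensities $\pi_t(x)=\Pr(Z_t=1\mid x)$ lie in $[\pi_0,1-\pi_0]$, for a fixed $\pi_0\in(0,1/2)$.

**Assumption 3 (Smoothness).** For a fixed $L\ge1$, $\|\beta_A\|_{C^{\alpha_A}}\le L$ and $\|\pi_t\|_{C^{s_t}}\le L$. All indices are positive, and $\alpha_\varnothing$ and the $s_t$ are finite.

### 3.1 Estimands

Fix a nonempty $S\subseteq[T]$ and a point $x_0\in[0,1]^d$. Let $\mathfrak R_n$ be the minimax mean absolute error for $\beta_S(x_0)$, and $\bar{\mathfrak R}_n$ that for the average effect $\bar\beta_S=\mathbb E\,\beta_S(x)$.

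If all other components were known, the pointwise rate would be $n^{-r_0}$, where $r_0=\alpha_S/(2\alpha_S+d)$, with $r_0=1/2$ when $\alpha_S=\infty$. Put $s(V)=\sum_{t\in V}s_t$ and $s_{\min}=\min_{t\in[T]}s_t$, and define
$$a_S(A)=\alpha_A+s(S\setminus A),\qquad b_S=\min\Big\{\min_{A\subsetneq S}a_S(A),\ \alpha_S+s_{\min}\Big\}.$$

## 4 Large-sample theory

### 4.1 Two thresholds

**Theorem 1 (Thresholds).** Under Assumptions 1–3,
$$\mathfrak R_n\lesssim n^{-r_0}+n^{-b_S/d},\qquad \bar{\mathfrak R}_n\lesssim n^{-1/2}+n^{-b_S/d}.$$
Moreover:

(a) $\mathfrak R_n\asymp n^{-r_0}$ if and only if $b_S\ge dr_0$;

(b) $\bar{\mathfrak R}_n\asymp n^{-1/2}$ if and only if $b_S\ge d/2$.

When either condition fails, the corresponding risk is larger by a positive power of $n$.

The upper bounds are proved in §A.1 and the lower bounds in §§A.3–A.5. A lower-order component $A$ can imitate $\beta_S$ only by varying together with the propensities of all the treatments in $S\setminus A$. The size of the imitation is a product, so the smoothness indices add.

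### 4.2 Below the threshold

Call $A\subsetneq S$ a *bottleneck* if $a_S(A)<dr_0$. For $a<dr_0$ and $\sigma>0$ define
$$r(a,\sigma)=\frac{a+\sigma}{d+\sigma/r_0}.$$
This lies strictly between $a/d$ and $r_0$, and it is strictly increasing in $\sigma$.

**Theorem 2 (One bottleneck).** Suppose Assumptions 1–3 hold, that $\alpha_A\le\alpha_B$ whenever $A\subseteq B\subseteq S$, and that $A_0$ is the only bottleneck. Put
$$a=a_S(A_0),\qquad s_0=\alpha_{A_0},\qquad I=\{0\}\cup(S\setminus A_0),\qquad \bar s_j=\min(s_j,1),$$
and
$$\bar\sigma=\sum_{j\in I}\bar s_j,\qquad \sigma=\begin{cases}\bar\sigma,&|S\setminus A_0|\text{ odd},\\ \bar\sigma-\min_{j\in I}\bar s_j,&|S\setminus A_0|\text{ even}.\end{cases}$$
Then $n^{-r(a,\bar\sigma)-o(1)}\le\mathfrak R_n\lesssim n^{-r(a,\sigma)}$. If $|S\setminus A_0|$ is odd, or if $s_j\le1$ for at least two $j\in I$, then
$$\mathfrak R_n=n^{-r(a,\sigma)+o(1)}.$$

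The proof is in §§A.2–A.5. The role of parity comes from a familiar feature of blocked factorial designs. Below the threshold the information lies in unusually close pairs of units that differ on the relevant treatments. Such units are mirror images, so an even-order contrast takes the same value on both and is confounded with the pair. One nuisance must then be adjusted for with more distant units.

**Corollary 1 (Equal smoothness).** Let all effects be constant, let $\alpha_\varnothing=s_1=\dots=s_T=s$, and let $|S|=k$. Then $\beta_S$ is $\sqrt n$-estimable if and only if $s\ge d/(2k+2)$. Below this value, and for $s\le1$, the minimax exponent is
$$\frac{2(k+1)s}{d+2(k+1)s}\quad(k\text{ odd}),\qquad \frac{(2k+1)s}{d+2ks}\quad(k\text{ even}).$$

*Proof.* Here $r_0=1/2$ and $b_S=(k+1)s$, and only $\varnothing$ can be a bottleneck. ∎

With nuisance learners converging at $n^{-s/(2s+d)}$, the usual two-error product condition requires $s>d/2$, and a product of $k+1$ errors requires $s>d/(2k)$.

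**Proposition 1 (Marginal propensities do not suffice).** Let $S=[T]$ with $T\ge2$, and let all effects be constant. In place of Assumption 2, suppose that every $\pi_t$ is known to equal $1/2$, and that the cell probabilities are at least $2^{1-T}\pi_0$ and have $C^s$ norm at most $L$. If $\alpha_\varnothing+s<d/2$, then $\beta_S$ is not $\sqrt n$-estimable.

## 5 Computation: one score for every component

We treat each outcome coordinate separately and clip final estimates to $[-L,L]$.

**Groups.** Reserve $\lfloor n/2\rfloor$ units for evaluation. From the rest take a $\mathrm{Poisson}(n/4)$ number of units and allocate them at random to a fixed finite number of groups. If too few units are available, which is exponentially unlikely, report zero. We may therefore treat the groups as independent Poisson processes with intensity of order $n$.

One group gives histogram pilots $\check\pi_t$, clipped to $[\pi_0,1-\pi_0]$. For some $c>0$ they satisfy $\|\check\pi_t-\pi_t\|_\infty\le n^{-c}$ outside an event of probability $O(1/n)$. That event adds $O(1/n)$ to the risk and is ignored below.

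**Stencils.** Fix a polynomial degree exceeding every finite smoothness index. Choose small boxes in the unit cube around a unisolvent set of nodes, so that interpolation at one point from each box has uniformly bounded Lagrange polynomials.

A *stencil* in a cube $Q$ consists of one unit from each rescaled box, selected from the covariates alone. A *fresh* stencil is taken from a group not previously used. The cube is *stocked* if every required group has a unit in every box.

**Algorithm 1** (on a stocked cube, with a fixed number $K$ of rounds).

1. *Propensities.* A fresh $\hat\pi_t$ is the polynomial interpolating $Z_t$ on a fresh stencil.
2. *Inverses.* Start from $\hat u_t=0$ and repeat $\hat u_t\leftarrow1/\check\pi_t+\hat u_t(1-\hat\pi_t/\check\pi_t)$ for $K$ rounds, with a fresh $\hat\pi_t$ each time. Construct $\hat u_t'$ in the same way from $1-Z_t$ and $1-\check\pi_t$.
3. *Score.* For a unit $(y,Z,x)$, put $w_t^B=Z_t\hat u_t(x)-(1-Z_t)\hat u'_t(x)$ if $t\in B$, and $w_t^B=(1-Z_t)\hat u_t'(x)$ otherwise. Define
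$$\Psi_B=\hat\beta_B(x)+\Big(\prod_{t=1}^Tw_t^B\Big)\Big\{y-\sum_{A\subseteq B}Z^A\hat\beta_A(x)\Big\}.$$
4. *Sweep.* Visit the sets $B\subseteq S$ in order of increasing size. Start from $\hat\beta_B=0$. For $K$ rounds, replace $\hat\beta_B$ by the interpolant of $\Psi_B$ on a fresh stencil, using fresh inverses.

The score is the usual Möbius combination of augmented inverse-probability scores. The sweep matters because fitting the cells separately would pass the full roughness of $\beta_\varnothing$ into every estimated effect.

Write $\mathbb E^*$ for expectation given all covariates, the group allocation and the pilots. Put $e_B=\mathbb E^*\hat\beta_B-\beta_B$, and let $\|\cdot\|_Q$ be the supremum norm on $Q$.

**Proposition 2 (Bias of the sweep).** Let $Q$ be stocked, with side $\rho\in[n^{-1/d},n^{-1/(2d)}]$, and let $K$ be a sufficiently large constant. Then
$$\|e_B\|_Q\lesssim\max_{A\subseteq B}\rho^{\alpha_A+s(B\setminus A)}.$$
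For a new unit in $Q$, scored with fresh inverses, $\mathbb E^*\Psi_S=\beta_S(x)+O(\rho^{b_S})$. All these estimates have bounded conditional second moments.

## 6 Illustrations

Take constant effects, Lipschitz nuisances and $d=10$. Corollary 1 gives:

| Order of the effect | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|
| Minimax exponent | $2/7$ | $5/14$ | $4/9$ | $1/2$ |

For a heterogeneous example take $T=2$, $d=4$, $\alpha_\varnothing=s_1=s_2=3/4$ and $\alpha_{\{1,2\}}=2$, and let both main effects be $\alpha$-smooth. Neither average main effect is $\sqrt n$-estimable, however large $\alpha$ is, because $b_{\{t\}}\le3/2$. The interaction has $b_{\{1,2\}}=\min(9/4,\alpha+3/4)$. Its average is $\sqrt n$-estimable exactly when $\alpha\ge5/4$.

The propensity of a treatment outside $S$ never affects the pointwise threshold. It can still prevent $\sqrt n$-estimation of the average, through the term $\alpha_S+s_{\min}$.

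## 7 Discussion

Under separate assignment, an effect is protected from each component below it by the combined smoothness of the propensities that separate the two. The roughest component therefore need not set the rate. The outcome covariance $\Sigma$ changes none of the thresholds or exponents.

There are three limitations. First, conditional independence is a substantive assumption, as Proposition 1 shows. Second, the estimators use known smoothness and many sample splits. They establish what is attainable, and we make no claim that a forest posterior attains it. Third, the thresholds are complete but the exponents below them are not; §A.6 states what remains.

## A Appendix: proofs

Constants do not depend on $n$ or on the law in the model. It suffices to treat a scalar outcome. The upper bounds apply coordinatewise. For the lower bounds, take all surfaces parallel to one eigenvector of $\Sigma$, so that the orthogonal coordinates are independent noise, and rescale to unit variance.

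### A.1 Upper bounds in Theorem 1

Let $f$ lie in a $C^\alpha$ ball, let $P$ be a polynomial of the fixed degree, and put $e=P-f$ on a cube $Q$ of side $\rho$. For $|x-x'|\le h\rho$ with $h\le1$,
$$\|e\|_Q\lesssim\rho^\alpha+\max_{\text{stencil}}|e|,\qquad |e(x)-e(x')|\lesssim h\|e\|_Q+\rho^\alpha h^{\min(\alpha,1)}. \tag{2}$$
To see this, subtract the Taylor polynomial of $f$. The remainder is $O(\rho^\alpha)$, with increments $O(\rho^\alpha h^{\min(\alpha,1)})$. The polynomial that is left is controlled by equivalence of norms. When $\alpha=\infty$, read $\rho^\alpha$ as zero.

*Proof of Proposition 2.* By (2), $\mathbb E^*\hat\pi_t=\pi_t+O(\rho^{s_t})$. Each round of Step 2 uses an independent $\hat\pi_t$. It therefore multiplies $\mathbb E^*\hat u_t-1/\pi_t$ by $1-\pi_t/\check\pi_t=O(n^{-c})$ and adds $O(\rho^{s_t})$. For large $K$ this gives $\mathbb E^*\hat u_t=1/\pi_t+O(\rho^{s_t})$, and likewise $\mathbb E^*\hat u_t'=1/(1-\pi_t)+O(\rho^{s_t})$. Hence
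$$\mathbb E^*w_t^B=\mathbf 1\{t\notin B\}+O(\rho^{s_t}),\qquad \mathbb E^*[w_t^BZ_t]=\mathbf 1\{t\in B\}\{1+O(\rho^{s_t})\}. \tag{3}$$

By Assumption 2 and the use of separate groups, $\mathbb E^*[Z^A\prod_tw_t^B]$ factorises over $t$. It is zero if $A\not\subseteq B$, it is $O(\rho^{s(B\setminus A)})$ if $A\subsetneq B$, and it is $1+O(\rho^{s_{\min}})$ if $A=B$. The current estimates are independent of the new unit and its weights, so
$$|\mathbb E^*\Psi_B-\beta_B(x)|\lesssim\rho^{s_{\min}}\|e_B\|_Q+\sum_{A\subsetneq B}\rho^{s(B\setminus A)}\|e_A\|_Q. \tag{4}$$

By (2), one round of Step 4 leaves an error of order at most $\rho^{\alpha_B}$ plus the right side of (4). After $K$ rounds the initial error contributes $O(\rho^{Ks_{\min}})$. Induction on $|B|$ gives the bound on $e_B$, and one more application of (4) gives the bound for $\Psi_S$.

Every estimate is a linear combination of boundedly many outcomes with bounded coefficients, which gives the moment bound. ∎

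**Lemma 1 (Aggregation).** Let $\delta\to0$ and let $R\asymp\delta^{1/(dr_0)}$ be dyadic. Suppose the dyadic cubes of side $R$ are usable independently, each with probability at least $c$, and that usability depends only on covariates and groups. Suppose the usable cubes supply conditionally independent estimates of $\beta_S$ at their centres, with conditional bias $O(\xi)$ and bounded variance. Then $\mathfrak R_n\lesssim\delta+\xi$.

*Proof.* Take a dyadic window containing $x_0$, of side $H\asymp\delta^{1/\alpha_S}$. Then $(H/R)^d\asymp\delta^{-2}$. Except with probability $O(e^{-c'\delta^{-2}})$, each interpolation box of the window contains at least $c'\delta^{-2}$ usable cubes. Form that many disjoint stencils of cube centres, interpolate on each, and average the values at $x_0$. By (2) the bias is $O(\delta+\xi)$. The variance is $O(\delta^2)$. ∎

*The pointwise bound.* Apply Lemma 1 with $\delta=n^{-r_0}$ and $R\in[n^{-1/d},2n^{-1/d})$, taking the usable cubes to be the stocked ones. Since $\alpha_S>dr_0$, Proposition 2 gives $\xi\lesssim n^{-r_0}+n^{-b_S/d}$.

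*The average effect.* For each evaluation unit $i$, let $Q_i$ be the smallest stocked dyadic cube containing $x_i$ whose side $\rho_i$ lies in $[n^{-1/d},n^{-1/(2d)}]$. Compute the unit's score $\Psi_S$ on $Q_i$, and average these scores. If there is no such cube, use the score zero and set $\rho_i=0$.

A cube of side $\rho$ fails to be stocked with probability at most $Ce^{-cn\rho^d}$. A missing $Q_i$ therefore has negligible probability, and $\mathbb E\rho_i^p\lesssim n^{-p/d}$ for each $p>0$. By Proposition 2, the conditional mean of the estimator differs from the sample mean of $\beta_S(x_i)$ by $O(n^{-b_S/d})$ in $L_1$.

Two scores are conditionally independent unless their cubes are nested. In that case $x_j\in Q_i$ or $x_i\in Q_j$, an event of probability $O(\mathbb E\rho_i^d)=O(1/n)$. The expected conditional variance is thus $O(1/n)$. The sample mean of $\beta_S(x_i)$ is within $O(n^{-1/2})$ of $\bar\beta_S$ in $L_1$, which completes the proof. ∎

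### A.2 Upper bound in Theorem 2

**Scales.** Put $\delta=n^{-r(a,\sigma)}$. Choose dyadic $\rho\in[n^{-1/d},2n^{-1/d})$ and $R\asymp\delta^{1/(dr_0)}$, and set $h=\rho/R$. Then $h\le n^{-c}$ and $\rho^ah^\sigma\asymp\delta$.

Call $B$ *upper* if $A_0\subsetneq B\subseteq S$. For an upper $B$ put $I_B=\{0\}\cup(B\setminus A_0)$. Let $J_B=I_B$ if $|I_B|$ is even. Otherwise obtain $J_B$ by deleting an index with least $\bar s_j$. Write $\bar s(J)=\sum_{j\in J}\bar s_j$, and define
$$E_B=\rho^{s(I_B)}h^{\bar s(J_B)}\quad(B\text{ upper}),\qquad \lambda_B=\delta\rho^{-s(S\setminus B)}\quad(B\subseteq S).$$
Thus $E_S\asymp\lambda_S=\delta$. We have
$$R^{\alpha_B}\lesssim\lambda_B\quad(B\ne A_0),\qquad \rho^{s(I_B)+s_u}\lesssim\lambda_B\quad(B\text{ upper},\ u\in A_0). \tag{5}$$
The first bound follows from $\alpha_B+s(S\setminus B)\ge dr_0$ and $\rho\le R$. The second follows from $a+s_u\ge a_S(A_0\setminus\{u\})\ge dr_0$, which uses the monotonicity of $\alpha$.

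On a stocked cube of side $\rho$, Proposition 2 now gives
$$\|e_{A_0}\|\lesssim\rho^{s_0},\qquad \|e_A\|\lesssim\lambda_A\quad(A\not\supseteq A_0). \tag{6}$$
We estimate the upper components on larger cubes of side $R$, called blocks. We show by induction on $|B|$ that $\|e_B\|\lesssim E_B+\lambda_B$ on a block.

**The pair score.** A *site* is a stocked cube of side $\rho$ in which two further groups have exactly one unit each, at points satisfying $|x_1-x_2|\le h\rho$. Each cube is a site with probability at least $ch^d$, independently of the others. Every interpolation box of a block therefore contains a site with probability bounded below.

Fix an upper $B$. Put $\iota_j=\mathbf 1\{j\in J_B\}$ and $\tilde Z_{it}=Z_{it}-\hat\pi_t(x_i)$, where $\hat\pi_t$ is fresh on the site. With the pilots evaluated at $x_1$, set
$$U=\prod_{t\in B\setminus A_0}\frac{\tilde Z_{1t}-\iota_t\tilde Z_{2t}}{\check\pi_t(1-\check\pi_t)}\ \prod_{t\notin B}\frac{(1-Z_{1t})(1-Z_{2t})}{(1-\check\pi_t)^2},$$
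$$W_1=\nu_BU\prod_{t\in A_0}w^B_{1t},\qquad W_2=-\iota_0\nu_BU\prod_{t\in A_0}w^B_{2t}.$$
Here $w^B_{it}$ is the weight of Step 3 for unit $i$. The constant $\nu_B$ is $1/2$ if $J_B=I_B$ and $1$ otherwise. The pair score is
$$\hat\beta_B(x_1)+\sum_{i=1}^2W_i\Big\{y_i-\sum_{A\subseteq B}Z_i^A\hat\beta_A(x_i)\Big\}.$$
For upper $A$, the estimate $\hat\beta_A$ is the current block polynomial. The other $\hat\beta_A$ come from Algorithm 1 on the site.

Run Step 4 on the block with this score, using one fresh site in each box. Only finitely many groups are needed, so blocks are usable independently with probability bounded below.

**Moments.** The bias of the pair score is
$$e_B(x_1)-\sum_{A\subseteq B}\sum_{i=1}^2M_{Ai}\,e_A(x_i),\qquad M_{Ai}=\mathbb E^*[W_iZ_i^A].$$
Each $M_{Ai}$ factorises over treatments, as follows.

- A treatment $t\notin B$ contributes a factor $1+O(n^{-c})$, common to both units.
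- A treatment $t\in A_0$ contributes as in (3).
- A treatment $t\in B\setminus A_0$ with $t\notin A$ contributes a common factor $\Delta_t$. By (2), $\Delta_t=O(\rho^{s_t}h^{\iota_t\bar s_t})$.
- A treatment $t\in A\setminus A_0$ contributes $v_t(x_1)+\pi_t(x_1)\Delta_t$ for $i=1$ and $-\iota_tv_t(x_2)+\pi_t(x_2)\Delta_t$ for $i=2$. Here $v_t=\pi_t(1-\pi_t)/\{\check\pi_t(1-\check\pi_t)\}$.

The last two quantities equal $1+O(n^{-c})$ and $-\iota_t+O(n^{-c})$. When $\iota_t=1$, their sum is $O(h^{\bar s_t})$.

**Contributions to the bias.**

(i) Suppose $A\not\supseteq A_0$. Then $M_{Ai}=O(\rho^{s(B\setminus A)})$, and by (6) the contribution is $O(\lambda_B)$.

(ii) Suppose $A=A_0$. Apart from a bounded factor, the contribution is
$$\Big(\prod_{t\in B\setminus A_0}\Delta_t\Big)\Big\{e_{A_0}(x_1)-\iota_0e_{A_0}(x_2)+O\Big(\sum_{u\in A_0}\rho^{s_0+s_u}\Big)\Big\}.$$
This is $O(E_B+\lambda_B)$ by (2), (5) and (6).

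(iii) Suppose $A$ is upper and $A\ne B$. Both $M_{Ai}$ contain the common factor
$$\prod_{t\in B\setminus A}\Delta_t=O\big(\rho^{s(B\setminus A)}h^{\bar s(J_B\setminus I_A)}\big).$$
By induction the contribution is $O(E_B+\lambda_B)$ whenever $\bar s(J_A)\ge\bar s(J_B\cap I_A)$. This holds if $|I_A|$ is even. It also holds if $I_A$ contains the index deleted from $I_B$.

In the remaining case $I_A\subseteq J_B$ and $|A\setminus A_0|$ is even, so the leading terms of $M_{A1}$ and $M_{A2}$ cancel. Put $\underline s=\min_{j\in I_A}\bar s_j$. After removing the common factor, $M_{A1}+M_{A2}$ is $O(h^{\underline s}+\sum_{u\in A_0}\rho^{s_u})$. Also $e_A(x_1)-e_A(x_2)=O(hE_A+\lambda_A)$ by (2) and (5). The contribution is therefore the common factor times $O(h^{\underline s}E_A+\lambda_A)$. Since $\bar s(J_A)+\underline s=\bar s(I_A)$, it is again $O(E_B+\lambda_B)$.

(iv) Suppose $A=B$. The choice of $\nu_B$ and the evenness of $|J_B|$ give $M_{B1}+M_{B2}=1+O(n^{-c})$. By (2), this term together with $e_B(x_1)$ is $O(n^{-c}\|e_B\|+R^{\alpha_B})$.

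Each round thus leaves an error $O(n^{-c}\|e_B\|+E_B+\lambda_B)$, and a constant number of rounds completes the induction. In particular $\|e_S\|\lesssim\delta$. Second moments are bounded as before, so Lemma 1 gives $\mathfrak R_n\lesssim\delta$. ∎

### A.3 Interpolating a diagonal tensor

In §§A.3–A.4, fix $k\ge1$ and finite $s_0,\dots,s_k>0$. Put $\bar\sigma=\sum_j\bar s_j$ and $\underline s=\min_j\bar s_j$. Let
$$\sigma^\dagger=\begin{cases}\bar\sigma-\underline s,&k\text{ even and at least two }s_j\le1,\\ \bar\sigma,&\text{otherwise}.\end{cases}$$

For $\mathbf x=(x_1,\dots,x_N)$, consider functions of the form
$$F(u_0,\dots,u_k;\mathbf x)=\int\exp\Big(\mathrm i\sum_j\omega_j\cdot u_j+\mathrm i\sum_l\xi_l\cdot x_l\Big)\,d\nu,$$
where $\nu$ is a complex measure. The *cost* of this representation is $\int\prod_j(1+|\omega_j|)^{s_j}\,d|\nu|$. Cost is subadditive and submultiplicative.

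For a fixed $\phi\in C_c^\infty$ and $0<D\le1$, the function $\phi((u_j-x_i)/D)$ has cost $O(D^{-s_j})$. The function $\phi((x_l-x_i)/D)$ has cost $O(1)$. Let $\mathcal U$ be the ball of radius $1/4$ about the origin.

**Lemma 2 (Diagonal interpolation).** Fix $N\ge1$, let $0<h<1/2$, and let $w$ satisfy $\int(1+|\xi|)|\hat w(\xi)|\,d\xi\le C$. There are a function $\chi:\mathcal U^N\to[0,1]$ and a function $F$ of cost $O(h^{-\sigma^\dagger}\log^{N^2}(1/h))$ such that
$$F(x_{i_0},\dots,x_{i_k};\mathbf x)=\chi(\mathbf x)\,w(x_{i_0})\,\mathbf 1\{i_0=\dots=i_k\}\qquad(\mathbf x\in\mathcal U^N),$$
and $\operatorname{vol}\{\chi\ne1\}\lesssim h^d\log^N(1/h)$.

*Proof.* **Distance patterns.** Take a smooth $\chi_0\ge0$ supported in $\{1/2\le|x|\le2\}$, with $\sum_{D\in2^{\mathbb Z}}\chi_0(x/D)=1$ for $x\ne0$. A pattern is a symmetric array of dyadic numbers $D_{il}\le1$ for which the set
$$\mathcal E=\{\mathbf x\in\mathcal U^N:\ D_{il}/2\le|x_i-x_l|\le2D_{il}\text{ for all }i\ne l\}$$
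is nonempty. Put $P_i=\prod_{l\ne i}D_{il}$, and call the pattern good if every $P_i\ge h$. There are $O(\log^{N^2}(1/h))$ good patterns.

Let $\chi$ be the sum, over good patterns, of the cutoffs $\prod_{i<l}\chi_0((x_i-x_l)/D_{il})$. Then $\chi=1$ unless $\prod_{l\ne i}|x_i-x_l|\le2^Nh$ for some $i$. The volume bound follows from the distribution of a product of independent uniform variables.

Each cutoff has cost $O(1)$. Write $\mathbf e_i$ for the standard basis of $\mathbb R^N$. It remains to represent $\sum_iw(x_i)\mathbf e_i^{\otimes(k+1)}$ on each $\mathcal E$ at cost $O(\max_iP_i^{-\sigma^\dagger})$. Here a function of $u_j$ represents, in slot $j$, its vector of values at $x_1,\dots,x_N$.

**Single points.** Let $D_i'\le D_i''$ be the two smallest of the $D_{il}$, with missing values set to 1. Choose $\phi$ equal to 1 on $|x|\le1/8$ and to 0 on $|x|\ge1/2$.

If $s_j\le1$, represent $\mathbf e_i$ by $\phi((u_j-x_i)/D_i')$. The cost is of order $\Gamma_{ij}:=(D_i')^{-s_j}$.

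If $s_j>1$, use $\prod_{l\ne i}g_{il}(u_j)$, where
$$g_{il}(u)=1+\frac{\langle u-x_i,\,x_i-x_l\rangle}{|x_i-x_l|^2}.$$
On $\mathcal E$, the vector $(x_i-x_l)/|x_i-x_l|^2$ equals $D_{il}^{-1}$ times a fixed $C_c^\infty$ function of $(x_i-x_l)/D_{il}$. For $u\in\mathcal U$, the vector $u-x_i$ agrees with a fixed $C_c^\infty$ function of itself. The cost is therefore of order $\Gamma_{ij}:=P_i^{-1}$.

With $k_1=\#\{j:s_j>1\}$, the tensor $\mathbf e_i^{\otimes(k+1)}$ thus has cost of order
$$\prod_j\Gamma_{ij}=(D_i')^{-\bar\sigma}(P_i/D_i')^{-k_1}\le P_i^{-\bar\sigma}. \tag{7}$$
This proves the lemma when $\sigma^\dagger=\bar\sigma$.

**Even $k$.** We improve (7) by the factor $(D_i'/D_i'')^{\underline s}$. Call $\{i,l\}$ tight if $16D_{il}\le1$ and $16D_{il}\le\min(D_{im},D_{lm})$ for every other $m$. Tight pairs are disjoint. If $i$ belongs to none, the triangle inequality gives $D_i''\lesssim D_i'$, and there is nothing to improve.

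For a tight pair, $D_{im}\asymp D_{lm}$, so $\Gamma_{ij}\asymp\Gamma_{lj}$. We claim that $\bar{\mathbf e}=\mathbf e_i+\mathbf e_l$ has cost $O((D_i'/D_i'')^{\bar s_j}\Gamma_{ij})$ in slot $j$.

- If $s_j\le1$, use $\phi((u_j-x_i)/D_i'')$.
- If $s_j>1$, put $G=\prod_{m\ne i,l}g_{im}$, which has cost $O(D_i'/P_i)$. The scalar $G(x_l)-1$ has cost $O(D_i'/D_i'')$, because each $g_{im}(x_l)-1$ does. Subtracting $\{G(x_l)-1\}\mathbf e_l$ from the values of $G$ gives $\bar{\mathbf e}$.

The pair contributes
$$w(x_i)\big\{\mathbf e_i^{\otimes(k+1)}+(\bar{\mathbf e}-\mathbf e_i)^{\otimes(k+1)}\big\}+\{w(x_l)-w(x_i)\}\,\mathbf e_l^{\otimes(k+1)}.$$
Since $k+1$ is odd, the pure power of $\mathbf e_i$ cancels inside the first braces. Every remaining term there contains $\bar{\mathbf e}$ in some slot. The scalar
$$w(x_l)-w(x_i)=\int_0^1\langle\nabla w(x_i+v(x_l-x_i)),\,x_l-x_i\rangle\,dv$$
has cost $O(D_i')$. Both parts therefore gain the stated factor.

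Because $P_i/D_i'\le D_i''$, the improved cost is of order at most $(D_i')^{-\sigma^\dagger}(P_i/D_i')^{-k_1-\underline s}$. When two of the $s_j$ are at most 1 we have $k_1+\underline s\le\sigma^\dagger$, so this is at most $P_i^{-\sigma^\dagger}$. ∎

### A.4 The basic lower bound

**Proposition 3.** Consider the model
$$y=f(x)+\theta(x)Z^{[k]}+\varepsilon$$
under Assumptions 1–2, with $\|\pi_t\|_{C^{s_t}}\le L$. Let $f$ and $\theta$ lie in $C^{s_0}$ and $C^\gamma$ balls of any fixed positive radius, where $\gamma\le\infty$. Put $r_0=\gamma/(2\gamma+d)$, and suppose $a=\sum_{j=0}^ks_j<dr_0$. Then the minimax risk for $\theta(x_0)$ is at least $n^{-r(a,\sigma^\dagger)-o(1)}$.

*Proof.* **Scales.** Fix $r'\in(r(a,\sigma^\dagger),r_0)$. Then fix a small $\kappa>0$ and a large integer $M$, in that order. Put
$$\delta=n^{-r'},\qquad H=\delta^{1/\gamma},\qquad \rho=n^{-(1+\kappa)/d},\qquad h=(\delta\rho^{-a}n^{2\kappa})^{1/\sigma^\dagger}.$$
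We have $\rho\le H$. Since $r'>a/d$, the quantity $h$ tends to zero polynomially when $\kappa$ is small.

Let $\theta$ be an admissible smooth bump at $x_0$, of height $c\delta$ and width $H$. If $\gamma=\infty$, take $\theta\equiv c\delta$.

Choose a smooth $\psi$, supported in the ball of radius $1/8$, whose translates along a lattice sum to one. Rescaling by $\rho$ gives a partition of unity $\psi_Q(x)=\psi((x-x_Q)/\rho)$ and patches $\mathcal U_Q=x_Q+\rho\,\mathcal U$ of bounded overlap. Keep the $O((H/\rho)^d)$ patches that meet the support of $\theta$ in $[0,1]^d$.

**Local perturbations.** A perturbation $g$ on a patch consists of functions $(\lambda,\ell_1,\dots,\ell_k,f_g)$, equal to $(1,0,\dots,0)$ outside the patch. It adds $f_g$ to $f$, and it multiplies the unnormalised density of $(x,Z)$ by
$$\Lambda_g(x,z)=\lambda(x)\prod_t\{1+z_t\ell_t(x)\}.$$
If $\varepsilon_i$ are the current residuals, it multiplies the unnormalised likelihood by
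$$G_g=\prod_i\Lambda_g(x_i,Z_i)\exp\{\varepsilon_if_g(x_i)-f_g(x_i)^2/2\}.$$

Let $N_Q$ be the number of units in $\mathcal U_Q$. We construct a signed measure $\eta_Q$ on perturbations, with $\|\eta_Q\|\le n^{-\kappa}$ for large $n$, such that whenever $N_Q\le M$,
$$\int G_g\,\eta_Q(dg)=\chi_Q\sum_i\psi_Q(x_i)\theta(x_i)Z_i^{[k]}\varepsilon_i+O(\rho^{s_0M}). \tag{8}$$
The remainder is measured in $L_2$ over the errors. The factor $\chi_Q$ is the function $\chi$ of Lemma 2, averaged over orderings of the rescaled covariates in the patch.

Work in the rescaled coordinates $(x-x_Q)/\rho$. For each $N\le M$, apply Lemma 2 with $w=\psi_Q\theta/\delta$. Its derivatives are uniformly bounded because $\rho\le H$. Multiply $F$ by $\prod_j\zeta(u_j)$, where $\zeta$ is smooth, supported inside $\mathcal U$, and equal to 1 on the support of $\psi$. This does not change the values prescribed in the lemma.

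Take real parts and expand in sines and cosines. The result is a signed mixture of products
$$\prod_{j=0}^kf_j(u_j)\prod_{l=1}^Ng_l(x_l),\qquad \|f_j\|_{C^{s_j}}\le1,\quad\operatorname{supp}f_j\subset\mathcal U,\quad |g_l|\le1,$$
with total variation $O(h^{-\sigma^\dagger}\log^{M^2}n)$. For each product consider the perturbations
$$\lambda=p_0+\sum_{l=1}^Np_lg_l\ \text{ on }\mathcal U,\qquad \ell_t=q_t\rho^{s_t}f_t,\qquad f_g=q_0\rho^{s_0}f_0.$$

For a polynomial of degree at most $M$ in each of these scalar variables, consider the coefficient of $p_0^0\,p_1\cdots p_N\,q_0\cdots q_k$. It is a fixed linear combination of the values on any product grid with $M+1$ points per axis. Choose the grid within a small constant distance $c_M$ of the point where $p_0=1$ and all other variables vanish. Apply this linear combination to $G_g$, one factor at a time.

- The product $\prod_i\lambda(x_i)$ is homogeneous of degree $N_Q$. It yields zero unless $N_Q=N$. In that case it yields the sum of $\prod_lg_l(x_l)$ over all orderings of the units.
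- The factor for treatment $t$ yields $\rho^{s_t}\sum_iZ_{it}f_t(x_i)$.
- The Gaussian factor yields $\rho^{s_0}\sum_i\varepsilon_if_0(x_i)$, with an $L_2$ error $O(\rho^{s_0(M+1)})$. Indeed, by orthogonality of the Hermite polynomials, its remainder after degree $M$ in $q_0$ has second moment $\sum_{m>M}\{\sum_if_g(x_i)^2\}^m/m!$.

Integrate over the mixture, multiply by $\delta\rho^{-a}/N!$, and sum over $1\le N\le M$. This defines $\eta_Q$, and Lemma 2 gives (8). The total variation is $O(n^{-2\kappa}\log^{M^2}n)$, as required.

The operation in $q_0$ annihilates constants. Consequently,
$$\eta_Q\text{ integrates to zero every bounded function of }\Lambda_g\text{ alone.} \tag{9}$$

**A path of priors.** Let $\eta_Q=\eta_Q^+-\eta_Q^-$ be the Jordan decomposition, and put $\eta_{Q,v}=(1-v)\eta_Q^++v\eta_Q^-$ for $v\in[0,1]$. Give each patch a list of $m_Q\le M$ perturbations, weighted by the positive measure
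$$\nu_{Q,v}=\sum_{m=0}^M\frac{\eta_{Q,v}^{\otimes m}}{m!}.$$
Given all the lists, put $f=\sum_gf_g$ and $\Lambda=\prod_g\Lambda_g$, and take the effect to be $v\theta$. Let $(x,Z)$ have density $\Lambda/\mathcal I$ with respect to the uniform law, where $\mathcal I$ is the integral of $\Lambda$.

Each such law belongs to the model. The treatments are conditionally independent, with log-odds $\sum_g\log(1+\ell_{t,g})$. At most $O(M)$ perturbations are active at any point, and the rescaled functions $\rho^{s_j}f_j$ have $C^{s_j}$ norm at most 1. A sufficiently small $c_M$ therefore secures the density, overlap and smoothness bounds.

Define the prior $\Pi_v\propto\mathcal I^n\prod_Q\nu_{Q,v}$. By (9), its normalising constant does not depend on $v$. The factor $\mathcal I^n$ cancels the normalisation of the likelihood. With $\varphi$ the standard normal density, the marginal density of the data is therefore
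$$\mathsf m_v=\text{const}\cdot\int\prod_i\Lambda(x_i,Z_i)\,\varphi\big(y_i-f(x_i)-v\theta(x_i)Z_i^{[k]}\big)\prod_Qd\nu_{Q,v}.$$

Differentiating $\nu_{Q,v}$ appends one perturbation, with weight $-\eta_Q$, to a list of length less than $M$. Hence
$$\|\partial_v\mathsf m_v\|_1\le\mathbb E_v\Big|\sum_Q\mathcal S_Q\Big|,$$
where $\mathbb E_v$ averages over the prior and the data, and
$$\mathcal S_Q=\sum_i\psi_Q(x_i)\theta(x_i)Z_i^{[k]}\varepsilon_i-\mathbf 1\{m_Q<M\}\int G_g\,\eta_Q(dg).$$
Condition on the lists, covariates and treatments. Each $\mathcal S_Q$ then has mean zero by (9), and disjoint patches give independent terms. By bounded overlap,
$$\|\partial_v\mathsf m_v\|_1^2\lesssim\sum_Q\mathbb E_v\mathcal S_Q^2.$$

**Bounding the score.** Given the lists, the covariates are i.i.d. with density at most 2. There are three cases.

1. *$N_Q\le M$ and $m_Q<M$.* By (8) and the volume bound in Lemma 2, the contribution is $O(\delta^2h^d\log^Mn+\rho^{2s_0M})$.
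2. *$N_Q\le M$ and $m_Q=M$.* Deleting the list at $Q$ changes $\mathcal I$ by a factor $1+O(\rho^d)$, and so changes $\mathcal I^n$ by a bounded factor. Thus $\Pi_v(m_Q=M)\lesssim\|\eta_Q\|^M$, and the contribution is $O(n^{-\kappa M})$.
3. *$N_Q>M$.* The conditional second moment is at most $C^{N_Q}$. Since $n\rho^d=n^{-\kappa}$, the contribution is again $O(n^{-\kappa M})$.

There are $O(H^dn^{1+\kappa})$ patches. For large $M$ all terms except the first sum to $o(1)$. Since $H^d\delta^2=\delta^{1/r_0}$, the first sums to $O(n^{1+\kappa}\delta^{1/r_0}h^d\log^Mn)$. The exponent of $n$ in this expression is
$$\frac{a+\sigma^\dagger-r'(d+\sigma^\dagger/r_0)}{\sigma^\dagger}+O(\kappa),$$
which is negative for small $\kappa$.

Integrating over $v$ gives $\|\mathsf m_1-\mathsf m_0\|_1\to0$. The target equals $0$ under $\Pi_0$ and $c\delta$ under $\Pi_1$. Any estimator therefore has maximal risk at least $(c\delta/2)\int\min(\mathsf m_0,\mathsf m_1)\gtrsim n^{-r'}$. Finally let $r'$ decrease to $r(a,\sigma^\dagger)$. ∎

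### A.5 Lower bounds on the lattice

The bounds $\mathfrak R_n\gtrsim n^{-r_0}$ and $\bar{\mathfrak R}_n\gtrsim n^{-1/2}$ are the standard two-point bounds for Gaussian regression (Tsybakov, 2009, Ch. 2), with all other components set to zero.

**Lower-order components.** Fix $A\subsetneq S$ with $\alpha_A$ finite. Take data from Proposition 3, with treatments indexed by $S\setminus A$ and with $s_0=\alpha_A$. Generate the other treatments by independent fair coins, and replace $y$ by fresh noise whenever $Z^A=0$. The result follows (1), with $\beta_A=f$, $\beta_S=\theta$ and all other components zero.

Taking $\gamma=\alpha_S$ proves the lower bounds of Theorem 2. It also proves necessity in Theorem 1(a): since $\alpha_S>dr_0$, the inequality $b_S<dr_0$ forces a bottleneck. Taking $\gamma=\infty$ proves necessity in Theorem 1(b) when some $a_S(A)<d/2$.

**The remaining condition.** Suppose $\alpha_S+s_t<d/2$ for some $t\in[T]$. Take Proposition 3 with the single treatment $t$, with $s_0=\alpha_S$, with constant $\theta$, and with radius $L/2$. Add fair coins for the other treatments, and replace $y$ by fresh noise whenever $Z^S=0$.

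If $t\notin S$, this gives $\beta_S=f$ and $\beta_{S\cup\{t\}}=\theta$. If $t\in S$, it gives $\beta_S=f+\theta$. In both cases, writing $y$ for the original outcome,
$$\theta=\frac{\mathbb Ey-\bar\beta_S}{\mathbb EZ_t-\mathbf 1\{t\in S\}}.$$
The denominator has modulus at least $\pi_0$. Substituting sample means, with that of $Z_t$ clipped to $[\pi_0,1-\pi_0]$, estimates $\theta$ with risk $O(\bar{\mathfrak R}_n+n^{-1/2})$. By Proposition 3, $\bar{\mathfrak R}_n$ must exceed $n^{-1/2}$ by a power of $n$. This completes the proofs of Theorems 1 and 2. ∎

*Proof of Proposition 1.* Take Proposition 3 with one treatment $Z_*$ whose propensity is $s$-smooth, with $s_0=\alpha_\varnothing$, and with a small constant $\theta$. Draw $Z$ uniformly from the vectors in $\{0,1\}^T$ whose coordinate sum has parity $Z_*$. Every marginal propensity is $1/2$, and the cell probabilities satisfy the stated conditions. Since
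$$Z_*=\sum_{A\ne\varnothing}(-2)^{|A|-1}Z^A,$$
all effects are constant and $\beta_S=(-2)^{T-1}\theta$. The lower bound for $\theta$ therefore applies to $\beta_S$. ∎

### A.6 Scope and open problems

The extra condition for even $|S\setminus A_0|$ in Theorem 2 cannot simply be removed.

**Proposition 4 (Triples can beat pairs).** In Theorem 2 let $S=\{1,2\}$, $A_0=\varnothing$ and $s_0,s_1,s_2\ge2$, so that $\sigma=2$. Then $\mathfrak R_n\lesssim n^{-r(a,\sigma')}$, where $\sigma'=6d/(3d-1)>2$.

*Proof.* Repeat §A.2 with $\delta=n^{-r(a,\sigma')}$, and define $h$ by $h^{3d-1}=(\rho/R)^d$. A site now contains three units with $|x_1-x_3|\le h\rho$ and $|\sum_ip_ix_i|\le h^2\rho$, where $p=(-v,1,v-1)$ for some $v\in[1/3,2/3]$. This has probability at least $ch^d\cdot h\cdot h^{2(d-1)}=ch^{3d-1}$, as the block construction requires. Use the weights
$$W_i=\frac{p_i}{\sum_lp_l^{|B|+1}}\ \prod_{t\in B}\frac{\sum_lp_l\tilde Z_{lt}}{\check\pi_t(1-\check\pi_t)}\ \prod_{t\notin B}\prod_{l=1}^3\frac{1-Z_{lt}}{1-\check\pi_t}.$$
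They are bounded, since $\sum_lp_l^2\ge1$ and $\sum_lp_l^3=3v(1-v)$. They also satisfy $\sum_iM_{Bi}=1+O(n^{-c})$, so step (iv) is unchanged.

After rescaling the site to unit size, the mean errors of $\hat\beta_\varnothing,\hat\pi_1,\hat\pi_2$ have $C^2$ norms $O(\rho^{s_j})$. Their contrasts with $p$ are therefore $O(\rho^{s_j}h^2)$. Steps (ii) and (iii) then hold, with no cancellation needed, for $E_B=\rho^{s(I_B)}h^{2|I_B|}$. Finally $E_S=\rho^a(\rho/R)^{\sigma'}\asymp\delta$, and Lemma 1 applies. ∎

We have not determined the exact exponent in this smooth even-order regime, or when several components are bottlenecks at once. The exponent for averages of heterogeneous effects below the $\sqrt n$ threshold is also open, as is the size of the $n^{o(1)}$ factor in Theorem 2. Both thresholds in Theorem 1 hold regardless, including at equality.
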